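\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\floatstyle{ruled}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}
\newcommand{\dL}{\mathcal{L}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Parametric Complexity under Discounted Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competing with a $d$-parameter family of finite-state sources under the log
loss costs $\frac d2\ln T$. For exponential discounting with effective memory
$H$, the known bound is $\frac d2\ln H$. We show that in the long run this is
too large, and find the minimax regret for every strongly connected transition
graph. It is bounded if the graph has no two disjoint cycles. Otherwise it is
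asymptotically $\kappa\ln\ln H$ or $\frac\delta2\ln H$, where $\kappa$ and
$\delta\le d-2$ are explicit packing numbers of the graph. For memoryless
sources it tends to $d/2$. The Aggregating Algorithm with Discounting attains
all these values if it starts from the Jeffreys prior.
\end{abstract}

\section{Introduction}

In sequential probability forecasting, Learner assigns probabilities to the
next outcome and pays the log loss. His total loss is compared with that of
the best member of a statistical model, whose members play the role of
Experts. The difference is called the regret. For a regular model with $d$
parameters, the optimal regret after $T$ steps grows as $\frac d2\ln T$
(see~\cite{Rissanen}, and~\cite{WMF} for finite-state models). This quantity
is known as the parametric complexity of the model. We ask what becomes of it
when old losses are discounted.

Let $G=(V,E)$ be a finite strongly connected directed graph with at least one
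edge. Loops and parallel edges are allowed. An edge $e$ goes from $e^-$ to
$e^+$, and $E_v$ is the set of edges with $e^-=v$. Reality walks on $G$ from a
known vertex $v_0$. An Expert $\theta=(\theta_e)_{e\in E}$ is a choice of a
probability distribution on each $E_v$, and $\Theta$ is the pool of all
Experts. It has $d_v=|E_v|-1$ parameters at $v$ and $d=|E|-|V|$ parameters in
total. One vertex with $m$ loops gives the memoryless sources over $m$
letters, and de Bruijn graphs give Markov chains. Losses are discounted as
proposed by Chernov and Zhdanov~\cite{CZ}, which leads to
Protocol~\ref{prot}.

\begin{protocol}
\caption{Log loss game with finite-state Experts and discounting}\label{prot}
\begin{algorithmic}
\STATE $\dL_0:=0$ and $\dL_0^\theta:=0$, $\theta\in\Theta$.
\FOR{$t=1,2,\dots$}
\STATE Accountant chooses $\alpha_{t-1}\in(0,1]$.
\STATE Learner chooses a distribution $\gamma_t$ on $E_{v_{t-1}}$.
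\STATE Reality chooses $e_t\in E_{v_{t-1}}$ and moves to $v_t:=e_t^+$.
\STATE $\dL_t:=\alpha_{t-1}\dL_{t-1}-\ln\gamma_t(e_t)$.
\STATE $\dL_t^\theta:=\alpha_{t-1}\dL_{t-1}^\theta-\ln\theta_{e_t}$,
       $\theta\in\Theta$.
\ENDFOR
\end{algorithmic}
\end{protocol}

The regret is $R_T=\dL_T-\min_\theta\dL_T^\theta$. For a fixed sequence of
discount factors, $R_T^*$ denotes the minimax value of $R_T$ when Learner knows
this sequence and $T$ in advance. Our lower bounds concern $R_T^*$, while our
strategies for Learner need no such knowledge. Put
\[
\beta_t=\frac1{\alpha_1\cdots\alpha_{t-1}},\qquad
B_T=\sum_{t=1}^T\beta_t,\qquad H_T=\frac{B_T}{\beta_T}\,.
\]
Step $t$ has weight $\beta_t/\beta_T$ in $\dL_T$, so $H_T\in[1,T]$ is the
effective memory. We keep two cases in view. Under \emph{exponential}
discounting, $\alpha_t=\alpha=1-1/H$ with $H\ge2$, and $H_T=H(1-\alpha^T)$.
Under \emph{polynomial} discounting, $\beta_t=t^p$ with $p>0$, and
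$T/(p+1)\le H_T\le T$.

The Aggregating Algorithm with Discounting (AAD) of~\cite{CZ} applies to
continuous pools. Its guarantee, combined with a standard estimate of a
Dirichlet integral, gives
\begin{equation}\label{eq:known}
R_T\le\frac d2\ln H_T+O(1)\,.
\end{equation}
This is the best bound we know of for Protocol~\ref{prot}. A similar term
appears in the bound for linear regression~\cite[Theorem~4]{CZ} and in recent
bounds for exp-concave losses~\cite{YYZ}. In regression, Reality can delay the
real start of the game by announcing zero inputs, on which all Experts agree.
In sequence prediction she has no such blank move. Must the complexity term
then be paid forever, or is it forgotten along with the old losses?

We show that a definite part of it is forgotten, and that the cycles of $G$
determine which part. The table gives the leading term of $R_T^*$ for some
graphs under exponential discounting, for large $H$ and $T\ge5H\ln H$.
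Corollary~\ref{cor:main} covers every graph.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Experts & Bound~\eqref{eq:known} & Minimax regret\\\hline
memoryless, $m$ letters & $\frac{m-1}2\ln H$ & $\frac{m-1}2$\\
no two disjoint cycles & $\frac d2\ln H$ & $O(1)$\\
binary Markov, order 1 & $\ln H$ & $\ln\ln H$\\
Markov, order $k$, $m^k\ge3$ & $\frac{(m-1)m^k}2\ln H$
  & $\frac{(m-1)(m^k-2)}2\ln H$
\end{tabular}
\end{center}
The upper bounds come from the slack in the concavity inequality used
in~\cite{CZ}. Roughly speaking, the regret of the AAD is the current value of
the usual Bayesian regret bound minus an average of its past values. So the
prior should make this bound vary as little as possible, and we need to
estimate it from below as well as from above.

The closest earlier results concern a different problem: predicting one symbol
after a sample of length $n$ from a stationary Markov chain. The minimax
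Kullback--Leibler risk there has order $(\ln\ln n)/n$ for two
states~\cite{FOPS} and $(\ln n)/n$ for any larger fixed number of
states~\cite{HJW}. Our lower bound borrows from these papers the idea of a
long stay in one state, followed by a holding time of unknown scale or by an
unknown chain. Here the sequences are arbitrary, the losses are discounted,
and we obtain the coefficients of $\ln H$ and $\ln\ln H$ for all graphs. We do
not determine the second-order terms, nor the limiting constant in the bounded
case beyond memoryless sources.

Throughout, $C$ denotes positive constants that may change from line to line.
They, and the constants in $O(\cdot)$ and $\asymp$ (equality up to a constant
factor), depend only on $G$ and on the parameters $p$, $c$ where these occur.
Let $\one_e$ be the unit vector of the edge $e$. The discounted counts before
and after Reality's move are
\[
x_t=\alpha_{t-1}n_{t-1},\qquad n_t=x_t+\one_{e_t},\qquad n_0=0\,.
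\]
For $x\in[0,\infty)^E$ we write $|x|=\sum_ex(e)$ and
$x(v)=\sum_{e\in E_v}x(e)$. Then $|n_t|=H_t$ and $|x_t|=H_t-1$. For a given
$T$, the numbers $\mu_t=(\beta_t-\beta_{t-1})/\beta_T$, with $\beta_0=0$, form
a probability distribution on $\{1,\dots,T\}$, and
\begin{equation}\label{eq:suffix}
n_T=\sum_{t=1}^T\mu_t\,(\one_{e_t}+\dots+\one_{e_T})\,.
\end{equation}
The best Expert's loss is $\Phi(n_T)$, where
$\Phi(x)=\sum_vx(v)\ln x(v)-\sum_ex(e)\ln x(e)$. Note that
$\Phi(sx)=s\Phi(x)$ for $s\ge0$.

Section~\ref{sec:iid} treats memoryless Experts. Section~\ref{sec:upper} gives
an upper bound for every graph and every Accountant, and
Section~\ref{sec:lower} gives the lower bound and the resulting minimax
values. Two elementary lemmas are proved in the appendix.

\section{Constant Bounds for Memoryless Experts}\label{sec:iid}

In this section $G$ has one vertex and $m\ge2$ loops. The factor $\ln T$ of
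the classical bound gets replaced by
\[
A_T=\frac1{\beta_T}\sum_{t=1}^T\frac{\beta_t}{H_t}\,.
\]

\begin{theorem}\label{thm:iid}
Whatever Accountant and Reality do, strategy~\eqref{eq:KT} below ensures at
every step $T$ that
\begin{equation}\label{eq:iidupper}
R_T\le\frac{m-1}2A_T+\frac C{\beta_T}\sum_{t=1}^T\frac{\beta_t}{H_t^2}\,.
\end{equation}
For any fixed discount factors and any integer $t_0\in[1,T]$,
\begin{equation}\label{eq:iidboth}
\Bigl|R_T^*-\frac{m-1}2A_T\Bigr|
\le C\Bigl(\varepsilon A_T+\frac{B_{t_0}}{\beta_T}\Bigr),\qquad
\varepsilon=\max_{t_0\le t\le T}\frac1{H_t}+\sum_{t=t_0}^T\frac1{H_t^2}\,.
\end{equation}
\end{theorem}

Without discounting, $A_T=\ln T+O(1)$, and~\eqref{eq:iidupper} is the bound of
Krichevsky and Trofimov~\cite{KT}. For exponential discounting and
$T\ge5H\ln H$, take $t_0=T-\lceil2H\ln H\rceil$. Then
$B_{t_0}/\beta_T\le1/H$, and $H_t=H+O(1)$ for $t\ge t_0$. Hence
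$A_T=1+O(1/H)$ and
\[
R_T^*=\frac{m-1}2+O\Bigl(\frac{\ln H}H\Bigr)\,.
\]
For polynomial discounting, $H_t\sim t/(p+1)$, and $t_0=\lceil\ln T\rceil$
gives
\[
\lim_{T\to\infty}R_T^*=\frac{m-1}2\cdot\frac{p+1}p\,.
\]
Increasing weights are known to remove a logarithm for strongly convex losses
with bounded gradients~\cite{LSB}. The gradients of the log loss are
unbounded, and we will see that for Experts with memory the logarithm may
stay.

\subsection{Learner's Strategy}

Learner applies the Krichevsky--Trofimov rule to the discounted counts:
\begin{equation}\label{eq:KT}
\hat\gamma_t(e)=\frac{x_t(e)+1/2}{|x_t|+m/2}\,.
\end{equation}
This is the AAD with the Dirichlet$(1/2,\dots,1/2)$ prior. Rules of this kind
are used in data compression~\cite{OHSS}; see~\cite{Mattern} for bounds on the
undiscounted loss of related rules.

\subsection{Proof of Theorem~\ref{thm:iid}}

Let $h(y)=\ln(y+1/2)-\int_y^{y+1}\ln u\,du$. Concavity of the logarithm and
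Taylor's formula give $0\le h(y)\le C/(1+y)^2$ for $y\ge0$. We have
\[
\Phi(x+\one_e)-\Phi(x)
=\int_{|x|}^{|x|+1}\ln u\,du-\int_{x(e)}^{x(e)+1}\ln u\,du
\]
and $\alpha_{t-1}\Phi(n_{t-1})=\Phi(x_t)$. Therefore any strategy for Learner
satisfies
\begin{equation}\label{eq:step}
R_t-\alpha_{t-1}R_{t-1}
=\ln\frac{\hat\gamma_t(e_t)}{\gamma_t(e_t)}
+\Bigl[\ln\frac{|x_t|+m/2}{|x_t|+1/2}+h(|x_t|)\Bigr]-h(x_t(e_t))\,.
\end{equation}
The bracket equals $(m-1)/(2H_t)+O(H_t^{-2})$. For $\gamma_t=\hat\gamma_t$, we
drop the last term and sum with the weights $\beta_t/\beta_T$. This
proves~\eqref{eq:iidupper}, and splitting the sum at $t_0$ gives the upper
half of~\eqref{eq:iidboth}.

For the lower half, let Reality take the loops in cyclic order up to step
$t_0$, and afterwards draw $e_t$ from $\hat\gamma_t$. Comparison with the
uniform Expert gives $R_{t_0}\ge-H_{t_0}\ln m$. For $t>t_0$, the first term
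in~\eqref{eq:step} has non-negative expectation. It remains to estimate the
last term.

Fix $e$ and put $z_t=n_t(e)/H_t-1/m$. By~\eqref{eq:suffix},
$|z_{t_0}|\le1/H_{t_0}$. For $t>t_0$ we have
$x_t(e)=(H_t-1)(z_{t-1}+1/m)$. Given the past, $z_t$ therefore has variance at
most $H_t^{-2}$ and mean
\[
z_{t-1}\Bigl(1-\frac1{H_t}\Bigr)\Bigl(1+\frac1{H_t-1+m/2}\Bigr)\,.
\]
The coefficient of $z_{t-1}$ lies in $[0,1]$, so $\EXP z_t^2\le\varepsilon$
for $t_0\le t\le T$. By Chebyshev's inequality, $x_t(e)\ge(H_t-1)/(2m)$ except
with probability $4m^2\varepsilon$. Thus, for $t_0<t\le T$,
\[
\EXP\,h(x_t(e_t))=\sum_e\EXP\,\hat\gamma_t(e)h(x_t(e))
\le\frac C{H_t}\sum_e\EXP\frac1{1+x_t(e)}\le\frac{C\varepsilon}{H_t}\,.
\]
Summing~\eqref{eq:step} over these steps, we get
\[
\EXP R_T\ge\Bigl(\frac{m-1}2-C\varepsilon\Bigr)
\frac1{\beta_T}\sum_{t=t_0+1}^T\frac{\beta_t}{H_t}
-\frac{B_{t_0}}{\beta_T}\ln m\,.
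\]
The steps $t\le t_0$ contribute at most $B_{t_0}/\beta_T$ to $A_T$,
and~\eqref{eq:iidboth} follows. \qed

\section{Learner's Loss against Finite-State Experts}\label{sec:upper}

Now let $G$ be arbitrary. A \emph{block} is a strongly connected subgraph $S$
with at least one edge. Let $d(S)$ be the number of its edges minus the number
of its vertices. Thus $d(S)=0$ exactly when $S$ is a cycle (cycles are simple
and directed, and a loop is a cycle). A \emph{packing} is a list
$S_0,\dots,S_k$, $k\ge0$, of vertex-disjoint blocks in which $S_0$ is a cycle.
Define
\[
\kappa=\max k,\qquad \delta=\max\bigl(d(S_1)+\dots+d(S_k)\bigr),
\]
where both maxima are over all packings. So $\kappa+1$ is the largest number
of vertex-disjoint cycles, and $\delta$ is the largest number of parameters
that disjoint blocks can carry while avoiding some cycle. If $k\ge1$, some
edge of $G$ leaves each $S_i$, whence $\sum_{v\in S_i}d_v\ge d(S_i)+1$.
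Therefore either $\kappa=\delta=0$ or $\delta\le d-2$. For $y\ge1$ put
\[
\rho(y)=\begin{cases}
\frac\delta2\ln y&\text{if }\delta>0,\\
\kappa\ln(1+\ln y)&\text{if }\delta=0.
\end{cases}
\]

\begin{theorem}\label{thm:upper}
Whatever Accountant and Reality do, Algorithm~\ref{alg} below ensures at every
step $T$ that
\begin{equation}\label{eq:upper}
R_T\le\sum_{t=1}^T\mu_t\Bigl(\frac d2\ln\frac{H_T}{H_t}
+\rho(H_t)+C\ln\bigl(2+\rho(H_t)\bigr)\Bigr)\,.
\end{equation}
\end{theorem}

The full dimension $d$ is charged only for the growth of the effective memory.
Without discounting, $\mu_1=1$ and we recover $\frac d2\ln T+O(1)$. For
exponential discounting, $H/2\le H_t\le H$ when $t\ge H$, and the earlier
steps have total $\mu$-weight at most $\alpha^{T-H}\le4\alpha^T$. Hence
\begin{equation}\label{eq:upperexp}
R_T\le\rho(H)+C\ln(2+\rho(H))+C\alpha^T\ln H\,.
\end{equation}
For polynomial discounting,
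$\sum_t\mu_t\ln(T/t)\le\int_0^1py^{p-1}\ln(1/y)\,dy=1/p$, and so
\begin{equation}\label{eq:upperpoly}
R_T\le\rho(T)+C\ln(2+\rho(T))\,.
\end{equation}

\subsection{Learner's Strategy}

Let $\pi_\theta$ be the stationary distribution of the chain $\theta$ on $V$.
It is unique and positive when all $\theta_e>0$. Let $D$ be the product over
$v$ of the Dirichlet$(1/2,\dots,1/2)$ distributions. The Jeffreys prior
(see~\cite{TKB} for its use with Markov sources) is the probability measure
\[
P(d\theta)\propto\prod_v\pi_\theta(v)^{d_v/2}\,D(d\theta)\,.
\]
Put $W(x)=\int\prod_e\theta_e^{x(e)}P(d\theta)$. Algorithm~\ref{alg} averages
Experts' predictions with weights proportional to
$\exp(-\alpha_{t-1}\dL_{t-1}^\theta)P(d\theta)$. It is the AAD of~\cite{CZ}
for the log loss and the prior $P$. We do not discuss the cost of computing
$W$.

\begin{algorithm}[ht]
\caption{The AAD with the Jeffreys Prior}\label{alg}
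\begin{algorithmic}[1]
\STATE Set $n_0:=0$.
\FOR{$t=1,2,\dots$}
\STATE Read $\alpha_{t-1}$ and set $x_t:=\alpha_{t-1}n_{t-1}$.
\STATE Predict $\gamma_t(e):=W(x_t+\one_e)/W(x_t)$, $e\in E_{v_{t-1}}$.
\STATE Read $e_t$ and set $n_t:=x_t+\one_{e_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Without discounting, the priors $P$ and $D$ give the same leading term. With
discounting they need not. For binary Markov chains of order 1, we have
$\delta=0$ and $\kappa=1$, so the leading term of~\eqref{eq:upperexp} for
large $T$ is $\ln\ln H$. The prior $D$ amounts to using~\eqref{eq:KT}
separately at each vertex. Let Reality start and stay at $0$, and then produce
$\tau=\lceil H/\ln H\rceil$ ones. Identity~\eqref{eq:step} holds with
$x_t(v_{t-1})$ in place of $|x_t|$. Its right-hand side is positive on the
loop at $0$, at least $-h(0)$ at the switch, and at least $1/(2i)$ on the
$i$th use of the loop at $1$. So the regret of $D$ is at least
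$\frac12\alpha^\tau\ln\tau-h(0)=\frac12\ln H-O(\ln\ln H)$.
\end{remark}

\subsection{Proof of the Bound}

Let $F(x)=-\ln W(x)-\Phi(x)$. The analysis in~\cite{CZ} gives $R_T\le F(n_T)$.
We need a two-sided estimate of $F$. Call $x\in[0,\infty)^E$ \emph{balanced}
if at each vertex its sums over the incoming and the outgoing edges differ by
at most $1$. The count vector of a walk is balanced, and the balanced vectors
form a convex set containing $0$. By~\eqref{eq:suffix}, all $sn_t$ and $sx_t$
with $s\in[0,1]$ are balanced.

\begin{lemma}\label{lem:main}
If $x$ is balanced and $N=1+|x|$, then
\[
-\rho(N)-C\ln(2+\rho(N))\le F(x)-\frac d2\ln N\le C\,.
\]
\end{lemma}

We prove the lemma in the next subsection and now deduce the theorem.
Learner's loss at step $t$ is $\ln W(x_t)-\ln W(n_t)$, so
$R_t=\alpha_{t-1}R_{t-1}+F(n_t)-F(x_t)$. Since $F(x_1)=F(0)=0$, induction
gives
\begin{equation}\label{eq:identity}
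R_T=F(n_T)-\sum_{t=2}^T\frac{\beta_t}{\beta_T}\Delta_t,\qquad
\Delta_t=F(x_t)-\alpha_{t-1}F(n_{t-1})\,.
\end{equation}

Fix $t\ge2$ and write $\alpha=\alpha_{t-1}$, $\varphi(s)=F(sx_t)$. The
function $\varphi$ is concave, because $\ln W(sx_t)$ is convex in $s$ by
H\"older's inequality and $\Phi(sx_t)$ is linear. For $s\in(0,1)$, it follows
that
\[
\varphi(1/\alpha)\le\varphi(1)
+\Bigl(\frac1\alpha-1\Bigr)\frac{\varphi(1)-\varphi(s)}{1-s}\,,
\]
and hence
\[
\Delta_t=\varphi(1)-\alpha\varphi(1/\alpha)
\ge(1-\alpha)\frac{\varphi(s)-s\varphi(1)}{1-s}\,.
\]
Take $r=\rho(H_t)$ and $s=1/(2+r)$. Since $sH_t\le1+|sx_t|\le H_t$,
Lemma~\ref{lem:main} yields
\[
\varphi(s)\ge\frac d2\ln H_t-r-C\ln(2+r),\qquad
\varphi(1)\le\frac d2\ln H_t+C\,.
\]
Also $r/(1-s)\le r+1$ and $\beta_t(1-\alpha)=\beta_t-\beta_{t-1}$. Thus
\[
\frac{\beta_t}{\beta_T}\Delta_t
\ge\mu_t\Bigl(\frac d2\ln H_t-\rho(H_t)-C\ln(2+\rho(H_t))\Bigr)\,.
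\]
For $t=1$ the right-hand side is negative, as $H_1=1$, so we may include this
term when substituting into~\eqref{eq:identity}. Finally,
$F(n_T)\le\frac d2\ln H_T+C$ by Lemma~\ref{lem:main}, and we
obtain~\eqref{eq:upper}. \qed

\subsection{Proof of Lemma~\ref{lem:main}}

A \emph{circulation} is a non-negative vector on $E$ whose inflow equals its
outflow at each vertex, and hence for each set of vertices. We use two
technical lemmas, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:circ}
If $x$ is balanced and $N=1+|x|$, there are a circulation $f$ and a cycle $Z$
such that $1+x(e)\le f_e\le x(e)+|V|+|E|$ for all $e$, and $f_e\ge N/|E|^2$
for the edges of $Z$.
\end{lemma}

Fix such $f$ and $Z$. Put $a=2|V|+1$ and $b=d+a|E|+1$. Call an edge
\emph{heavy} if $x(e)\ge b+1$, and \emph{light} otherwise. For light edges
$f_e\le C$. Let $g_e$ be independent Gamma variables with shapes $x(e)+1/2$
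and scale $1$. Define
\[
\xi_e=\frac{g_e}{f_e},\qquad
Y_e=\begin{cases}\max(\xi_e,1/\xi_e)&\text{if $e$ is heavy},\\
\max(\xi_e,1)&\text{if $e$ is light},\end{cases}\qquad
Y=\max_eY_e\,.
\]

\begin{lemma}\label{lem:gamma}
For every edge $e$ and every $y>0$, we have
$\EXP\bigl[Y_e^b\,\one\{\xi_e\le y\}\bigr]\le C\sqrt y$.
\end{lemma}

\paragraph{Reduction to an expectation.}
For a fixed $k\ge1$, Stirling's formula gives
$\Gamma(y+k/2)\asymp y^y\exp(-y)(1+y)^{(k-1)/2}$ uniformly in $y\ge0$. Hence
\[
\int\prod_e\theta_e^{x(e)}D(d\theta)
\asymp\prod_v\frac{\prod_{e\in E_v}\Gamma(x(e)+1/2)}{\Gamma(x(v)+|E_v|/2)}
\asymp\frac{\exp(-\Phi(x))}{\prod_v(1+x(v))^{d_v/2}}\,.
\]
After normalization, the measure $\prod_e\theta_e^{x(e)}D(d\theta)$ is the law
of $\theta_e=g_e/g_{e^-}$, where $g_v=\sum_{e\in E_v}g_e$. For this random
$\theta$,
\begin{equation}\label{eq:J}
F(x)=\frac d2\ln N-\ln J+O(1),\qquad
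J=\EXP\prod_v\Bigl(\frac{N\pi_\theta(v)}{1+x(v)}\Bigr)^{d_v/2}.
\end{equation}
Put $u_v=N\pi_\theta(v)/g_v$. By stationarity, the numbers
$u_{e^-}\xi_ef_e=N\pi_\theta(e^-)\theta_e$ form a circulation. So for every
$X\subseteq V$,
\begin{equation}\label{eq:cut}
\sum_{e\text{ leaves }X}u_{e^-}\xi_ef_e
=\sum_{e\text{ enters }X}u_{e^-}\xi_ef_e,\qquad
\sum_{e\text{ leaves }X}f_e=\sum_{e\text{ enters }X}f_e\,.
\end{equation}

\paragraph{Lower bound on $J$.}
By Lemma~\ref{lem:gamma} and $\EXP\xi_e\le1$, there is a constant $C_0$ such
that all $\xi_e$ lie in $[1/C_0,C_0]$ with probability at least $1/2$. On this
event, order the vertices by decreasing $u_v$ and apply~\eqref{eq:cut} to each
proper initial segment. We find that consecutive values of $u_v$ differ by a
factor of at most $C_0^2$. Since $g_v\asymp1+x(v)$ and $\sum_vu_vg_v=N$, all
$u_v\asymp1$. Thus $N\pi_\theta(v)\asymp1+x(v)$ on this event, and $J\ge1/C$.
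This is the right inequality of Lemma~\ref{lem:main}.

\paragraph{Edges that lie on no cycle.}
To bound $J$ from above, we show that large values of $u_v$ force some of the
$\xi_e$ to be small. Say that $e$ is \emph{transient} for $U\subseteq V$ if
$e^-\in U$ and $e$ lies on no cycle within $U$. We claim that, for any $w>0$,
\begin{equation}\label{eq:claim}
e\text{ is transient for }\{v:u_v>w\}
\quad\Longrightarrow\quad u_{e^-}\xi_e\le CY^aw\,.
\end{equation}

Consider the thresholds $w_i=w(|E|Y^2)^i$, $i=0,\dots,|V|$. If
$u_{e^-}\le w_{|V|}$, the claim follows from $\xi_e\le Y$. Otherwise the
$|V|+1$ nested sets $\{v:u_v>w_i\}$ all contain $e^-$. So two consecutive
ones, with indices $i$ and $i+1$, are the same set $U$. Let $X$ consist of the
vertices from which $e^-$ can be reached within $U$, including $e^-$ itself.
Then $e$ leaves $X$, because it is transient, and every edge entering $X$
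starts outside $U$. Let $e_*$ have the largest $f_{e_*}$ among the edges
leaving $X$. By~\eqref{eq:cut},
\[
\sum_{e'\text{ leaves }X}u_{(e')^-}\xi_{e'}f_{e'}\le w_iY|E|f_{e_*}\,.
\]
If $e_*$ were heavy, its term alone would exceed $w_{i+1}f_{e_*}/Y$, which
equals the right-hand side. So $e_*$ is light and $f_{e_*}\le C$. Keeping only
the term of $e$ and using $f_e\ge1$, we get~\eqref{eq:claim}.

\paragraph{Upper bound on $J$.}
If $Z$ has a light edge, then $N\le C$ and $J\le N^{d/2}\le C$. Assume that
all edges of $Z$ are heavy. Each of them has $g_e\ge N/(|E|^2Y)$, so
$u_v\le|E|^2Y$ for $v\in Z$. Let $L=\lceil\log_2N\rceil$ and
\[
U_s=\{v:u_v>|E|^2Y2^s\},\qquad s=1,\dots,L\,.
\]
Let $\ell_v$ be the number of these sets that contain $v$. The vector
$\ell\in\{0,\dots,L\}^V$ vanishes on $Z$ and determines the sets, since
$U_s=\{v:\ell_v\ge s\}$. We have
\begin{equation}\label{eq:level}
\frac{N\pi_\theta(v)}{1+x(v)}\le CY^22^{\ell_v}\,.
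\end{equation}
Indeed, if $\ell_v<L$, then $u_v\le CY2^{\ell_v}$ and $g_v\le CY(1+x(v))$. If
$\ell_v=L$, the left-hand side is at most $N\le2^L$.

Let $k_e$ be the number of $s$ such that $e$ is transient for $U_s$. It is a
function of $\ell$. If $k_e\ge1$ and $s$ is the least such index, then
$e^-\in U_{s+k_e-1}$, and~\eqref{eq:claim} with $w=|E|^2Y2^s$ gives
$\xi_e\le CY^a2^{-k_e}$. For $k_e=0$ this inequality is trivial.

Now fix a value of $\ell$ and an integer $j\ge0$. We use $Y\le\prod_eY_e$,
independence, and Lemma~\ref{lem:gamma}. The probability that this value of
$\ell$ occurs together with $2^j\le Y<2^{j+1}$ is at most
\[
2^{-bj}\prod_e\EXP\bigl[Y_e^b\,\one\{\xi_e\le C2^{aj-k_e}\}\bigr]
\le C\,2^{(a|E|/2-b)j}\,2^{-\frac12\sum_ek_e}\,.
\]
On this event, by~\eqref{eq:level}, the product in~\eqref{eq:J} is at most
$C2^{dj}2^{\frac12\sum_vd_v\ell_v}$. The sum over $j$ converges by the choice
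of $b$.

Let $\chi(U)$ be the number of edges lying on cycles within $U$, minus $|U|$.
Equivalently, $\chi(U)$ is $\sum_{v\in U}d_v$ minus the number of edges
transient for $U$. Hence $\sum_vd_v\ell_v-\sum_ek_e=\sum_s\chi(U_s)$, and
\begin{equation}\label{eq:sum}
J\le C\sum_\ell2^{\frac12\sum_{s=1}^L\chi(U_s)},
\end{equation}
where $\ell$ runs over the vectors in $\{0,\dots,L\}^V$ that vanish on $Z$.

Split the subgraph induced by $U_s$ into strongly connected components. A
component $S$ with an edge contributes $d(S)$ to $\chi(U_s)$, and a component
without edges contributes $-1$. The components with edges, together with $Z$,
form a packing. So $\chi(U_s)\le\delta$ and
$J\le C(L+1)^{|V|}N^{\delta/2}$. For $\delta>0$, this is the left inequality
of Lemma~\ref{lem:main}.

Let $\delta=0$. Then the components with edges of the subgraph induced by the
complement of $Z$ are cycles $Z_1,\dots,Z_k$ with $k\le\kappa$, and that
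subgraph has no other cycles. Let $\ell'_v$ be the minimum of $\ell$ over
$Z_i$ if $v\in Z_i$, and let $\ell'_v=0$ for the other vertices. A vertex $v$
contributes $-1$ to $\chi(U_s)$ exactly when $\ell'_v<s\le\ell_v$. Thus
$\sum_s\chi(U_s)=-\sum_v(\ell_v-\ell'_v)$. The vector $\ell$ is determined by
the $k$ minima and the non-negative differences $\ell_v-\ell'_v$. Summing a
geometric series for each difference in~\eqref{eq:sum}, we get
$J\le C(L+1)^\kappa$, as required. \qed

\section{Lower Bounds for Learner's Loss}\label{sec:lower}

The term $\rho$ in Theorem~\ref{thm:upper} cannot be reduced if the recent
steps are not discounted abruptly and the first few steps have been largely
forgotten.

\begin{theorem}\label{thm:lower}
Let $c>0$. Suppose that the discount factors and $T$ satisfy
\begin{equation}\label{eq:regular}
\frac{\beta_t}{\beta_T}\ge1-c\,\frac{T-t}{H_T}\quad(1\le t\le T),\qquad
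\frac{\beta_{|V|}}{\beta_T}\ln H_T\le c\,.
\end{equation}
Then $R_T^*\ge\rho(H_T)-C\ln(2+\rho(H_T))$.
\end{theorem}

Condition~\eqref{eq:regular} holds for exponential discounting with $H\ge16$
and $T\ge H\ln\ln H$, since $\alpha^{T-t}\ge1-(T-t)/H$ and
$\alpha^T\le1/\ln H$. It also holds for polynomial discounting, since
$(t/T)^p\ge1-\max(1,p)(T-t)/T$ and $T^{-p}\ln T$ is bounded.
With~\eqref{eq:upperexp} and~\eqref{eq:upperpoly}, this gives our main result.

\begin{corollary}\label{cor:main}
For exponential discounting with $H\ge16$ and any $T\ge H\ln\ln H$,
\[
R_T^*=\begin{cases}
O(1)&\text{if $G$ has no two vertex-disjoint cycles},\\
\kappa\ln\ln H+O(\ln\ln\ln H)&\text{if $\kappa\ge1$ and $\delta=0$},\\
\frac\delta2\ln H+O(\ln\ln H)&\text{if $\delta\ge1$}.
\end{cases}
\]
For polynomial discounting and $T\ge16$, the same holds with $T$ in place of
$H$. Algorithm~\ref{alg} attains these values at all such $T$ simultaneously.
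\end{corollary}

For example, if all cycles pass through one vertex, as for renewal processes
with bounded gaps, the regret is bounded. A directed ring of $q\ge2$ vertices
with a loop at each has $\delta=0$ and $\kappa=q-1$. For Markov chains, the
parameters of exactly two contexts are forgotten.

\begin{corollary}
For Markov chains of order $k\ge1$ over $m\ge2$ letters,
Corollary~\ref{cor:main} holds with $\delta=(m-1)(m^k-2)$. This is zero only
for $m=2$, $k=1$, and then $\kappa=1$.
\end{corollary}

\begin{proof}
The vertices are the $m^k$ words of length $k$, each with $m$ outgoing edges.
Given a packing, let $U$ be the set of vertices of the blocks other than
$S_0$. If $|U|\le m^k-2$, then $\sum_id(S_i)\le(m-1)(m^k-2)$. Otherwise $S_0$
is a loop, say at $0^k$, and $U$ contains all other vertices. There are $2m-1$
edges incident to $0^k$, so
\[
\sum_id(S_i)\le(m^{k+1}-2m+1)-(m^k-1)=(m-1)(m^k-2)\,.
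\]
Equality is attained because the graph without $0^k$ is a block: any passage
from $a0^{k-1}$ through $0^k$ to $0^{k-1}b$ can be replaced by one edge. For
$m=2$, $k=1$, the two loops give $\kappa=1$.
\end{proof}

\subsection{Reality's Strategy}

If Reality draws her moves from a fixed Expert, then $\EXP R_T\ge0$. So
$R_T^*\ge0$, and in proving Theorem~\ref{thm:lower} we may assume that
$\kappa\ge1$ and that $H_T$ exceeds any given constant. From now on we write
$H$ for $H_T$.

If $\delta>0$, take a packing $S_0,\dots,S_k$ attaining $\delta$ and put
$\Lambda=\ln H$. If $\delta=0$, take a packing with $k=\kappa$ and put
$\Lambda=\ln\ln H$. In both cases $k\ge1$ and $\Lambda\asymp\rho(H)$. Call the
edges of the blocks $S_i$ \emph{inner}. Fix a closed walk that starts in $S_0$
and visits every $S_i$. Let $a_1,\dots,a_r$ be its non-inner edges, in order
and with repetitions. Then $a_1^-$ and $a_r^+$ lie in $S_0$, and for $j<r$ the
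vertices $a_j^+$ and $a_{j+1}^-$ coincide or lie in the same $S_i$.

Reality draws a hidden parameter $z=(\vartheta,\epsilon_0,\dots,\epsilon_k)$.
Here $\vartheta$ gives a distribution on the outgoing inner edges at each
vertex of the packing, and $\epsilon_i$ is an exit probability for $S_i$.
Always $\epsilon_0=\Lambda^2/H$.
\begin{itemize}
\item If $\delta>0$, all $\epsilon_i$ equal $\epsilon_0$. Single out one
outgoing inner edge at each vertex of the packing. The other $\delta$ inner
edges get independent probabilities, uniform on the multiples of
$\eta=\Lambda^3/\sqrt H$ in $[1/(2|E|),1/|E|]$. Each singled-out edge gets the
remaining probability.
\item If $\delta=0$, the blocks are cycles and $\vartheta$ is trivial. The
numbers $\epsilon_1,\dots,\epsilon_k$ are independent and uniform on
$\{\Lambda^{-2},\Lambda^{-4},\dots\}\cap[\epsilon_0,1]$.
\end{itemize}
In both cases $\vartheta_e\ge1/(2|E|)$ for all inner edges, and $z$ is uniform
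on a set $\mathcal Z$ with
\begin{equation}\label{eq:entropy}
\ln|\mathcal Z|=\rho(H)+O(\ln\Lambda)\,.
\end{equation}

Let $\tau=\lceil r(H/\Lambda+1)\rceil$. As $T\ge H$, we have $T-\tau\ge|V|$.
In the \emph{first stage}, Reality takes a shortest path to $S_0$ and goes
round $S_0$ up to step $T-\tau$. In the \emph{second stage}, she keeps a
pointer $j$, initially $1$, and increases it whenever she takes $a_j$. At a
vertex outside the packing she takes $a_j$. At a vertex $v\in S_i$, if
$j\le r$ and $v=a_j^-$, she takes $a_j$ with probability $\epsilon_i$. In all
remaining cases she draws an inner edge from $\vartheta$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that the second stage reveals $z$, and that one Expert predicts both
stages almost as well as Reality herself.

\paragraph{The walk reveals $z$.}
Imagine the second stage continuing beyond step $T$. If $a_j^-\in S_i$, call
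the steps made with pointer $j$ a \emph{sojourn} in $S_i$. There are at most
$r$ sojourns, and at least one in each block. Given $z$, the length $\sigma$
of a sojourn in $S_i$ satisfies
\begin{equation}\label{eq:sojourn}
\Pr(\sigma\le y)\le\epsilon_iy\quad(y>0),\qquad
\EXP\sigma\le C/\epsilon_i\,.
\end{equation}
Indeed, each step ends the sojourn with probability at most $\epsilon_i$. From
any vertex of $S_i$, it ends within $|V|$ steps with probability at least
$(2|E|)^{-|V|}\epsilon_i$. So, except with probability $O(1/\Lambda)$, all
sojourns satisfy
\begin{equation}\label{eq:typical}
\frac1{\Lambda\epsilon_i}<\sigma<\frac\Lambda{\epsilon_i}\,.
\end{equation}
Since $\Lambda/\epsilon_i\le H/\Lambda$, they then all end by step $T$. The
sojourns can be read off the walk by counting non-inner edges.

If $\delta=0$, the intervals in~\eqref{eq:typical} are disjoint for different
values of $\epsilon_i$, so the lengths determine $z$.

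If $\delta>0$, put $M=\lceil H/\Lambda^4\rceil$. Generate the inner steps of
the first sojourn in $S_i$ as an initial segment of an infinite run of the
chain $\vartheta$ on $S_i$. The expected hitting times of this chain are
bounded by a constant. So the expected time until each vertex of $S_i$ has
been left $M$ times is $O(M)$. By Markov's inequality, this time is at most
$H/\Lambda^3-1$ except with probability $O(1/\Lambda)$, and
under~\eqref{eq:typical} it then falls within the sojourn. In the infinite
run, the edges taken at successive visits to a vertex are independent and
distributed according to $\vartheta$. By Chebyshev's inequality, the frequency
of $e$ among the first $M$ of them differs from $\vartheta_e$ by $\eta/2$ or
more with probability at most $1/(M\eta^2)\le\Lambda^{-2}$. Rounding these
frequencies recovers $\vartheta$.

In both cases, $z$ can be recovered from $e_{T-\tau+1},\dots,e_T$ with error
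probability $O(1/\Lambda)$. By Fano's inequality~\cite{CT}
and~\eqref{eq:entropy}, the mutual information $I$ between $z$ and these edges
satisfies
\begin{equation}\label{eq:fano}
I\ge(1-C/\Lambda)\ln|\mathcal Z|-\ln2\ge\rho(H)-C\ln\Lambda\,.
\end{equation}

\paragraph{A good Expert.}
Put $\epsilon_0'=1/H$ and $\epsilon_i'=\epsilon_i$ for $i\ge1$. At $v\in S_i$,
let the Expert $\theta^z$ mix $\vartheta$ and the uniform distribution on
$E_v$ with weights $1-\epsilon_i'$ and $\epsilon_i'$. At the other vertices
let it be uniform. All its probabilities are at least $1/(H|E|)$.
By~\eqref{eq:regular}, the first stage contributes to $\dL_T^{\theta^z}$ at
most
\[
|V|\frac{\beta_{|V|}}{\beta_T}\ln(H|E|)+H\ln\frac1{1-1/H}\le C\,.
\]

For $t>T-\tau$, let $q_t$ be the distribution of $e_t$ given $z$ and the past.
The value $\ln(q_t(e_t)/\theta^z_{e_t})$ is at most $2\epsilon_i'$ when $e_t$
is an inner edge of $S_i$. It is at most $\ln(|E|\Lambda^2)$ at each of the
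other steps, of which there are at most $r$. By~\eqref{eq:sojourn}, the inner
steps of each sojourn contribute $O(1)$ in expectation. The steps after $a_r$
stay in $S_0$ and contribute at most $2\tau/H$. Hence
\begin{equation}\label{eq:expert}
\sum_{t=T-\tau+1}^T\EXP\ln\frac{q_t(e_t)}{\theta^z_{e_t}}\le C\ln\Lambda\,.
\end{equation}

\paragraph{The regret.}
Take any strategy for Learner. Dropping his loss in the first stage, we get
\[
\EXP R_T\ge\sum_{t=T-\tau+1}^T\frac{\beta_t}{\beta_T}
\Bigl(\EXP\ln\frac{q_t(e_t)}{\gamma_t(e_t)}
-\EXP\ln\frac{q_t(e_t)}{\theta^z_{e_t}}\Bigr)-C\,.
\]
Both expectations are mean Kullback--Leibler divergences and so are
non-negative. By~\eqref{eq:regular}, the weights lie in $[1-C/\Lambda,1]$. By
the chain rule, the unweighted sum of the first expectations is the mean
divergence between the law of the second stage given $z$ and the law defined
by Learner's predictions. The latter does not depend on $z$, so this sum is at
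least $I$ (the usual redundancy--capacity argument, see~\cite{CT}).
Now~\eqref{eq:fano} and~\eqref{eq:expert} give
\[
\EXP R_T\ge(1-C/\Lambda)I-C\ln\Lambda\ge\rho(H)-C\ln\Lambda\,.
\]
Some walk has regret at least $\EXP R_T$. Since $\Lambda\asymp\rho(H)$, the
theorem follows. \qed

\appendix
\section{Proofs of Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
Fix a root vertex. For each other vertex where the inflow of $x$ exceeds the
outflow, add the difference along a simple path from that vertex to the root.
Where the outflow is larger, add the difference along a simple path from the
root. Now inflow equals outflow at every vertex other than the root, and hence
at the root too. Each edge has gained at most $|V|$. Next, for each edge, add
a unit flow along a cycle through it. The resulting circulation $f$ satisfies
the two-sided bound, and $\sum_ef_e\ge N$. By repeatedly subtracting a cycle
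flow that empties an edge, write $f$ as a sum of at most $|E|$ constant flows
along cycles. Each cycle has at most $|E|$ edges, so one of these flows has
value at least $N/|E|^2$. Take its cycle as $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
For a fixed real $s$, Stirling's formula and $f_e\asymp1+x(e)$ show that
\[
\EXP\xi_e^s=\frac{\Gamma(x(e)+1/2+s)}{f_e^s\,\Gamma(x(e)+1/2)}
\]
is bounded uniformly over $x(e)\ge\max(0,-s)$. If $e$ is heavy, then
$\one\{\xi_e\le y\}\le\sqrt{yY_e}$, and we apply this fact with
$s=\pm(b+1/2)$. If $e$ is light and $y\ge1$, we use
$\EXP Y_e^b\le1+\EXP\xi_e^b\le C$. If $e$ is light and $y<1$, then $Y_e=1$
whenever $\xi_e\le y$. Bounding the exponential factor of the Gamma density by
$1$, we get
\[
\Pr(\xi_e\le y)\le\frac{(f_ey)^{x(e)+1/2}}{\Gamma(x(e)+3/2)}\le C\sqrt y\,,
\]
because $x(e)$ and $f_e$ are bounded.
\end{proof}

\end{document}
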